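# On the Limits of Parallelizing Matrix Products When the Input Is Broadcast

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of outer products can be divided among processors that all read the input and never communicate, with almost no increase in total memory. We show that this fails for iterated products computed in one pass.

One processor with $n$ bits can apply a stream of $N$ row operations to a vector in $\mathbb F_2^n$. Suppose instead that no processor has more than $(1-\varepsilon)n$ bits. Let each processor read the memory of all earlier processors for free, and let all results be combined at the end. We prove that the total memory $M$ and the remaining communication $C$ still satisfy $M^2(C+n)=\Omega(Nn^2)$, provided that $n\le M\le cn^2$ and $N\le 2^{cn}$, where $c>0$ depends only on $\varepsilon$. The bound holds for all randomized algorithms and is tight in this model up to a factor $O(\log n)$.

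We also give a simulation of arbitrary streaming algorithms in this model, and an explicit problem on which it is optimal up to a constant factor. When there is no communication at all, a counting argument gives a problem for which small processors must store essentially the whole stream. As a case study we treat approximate products of real orthogonal matrices. For $n^4$ factors, one processor needs $O(n\log n)$ bits, while non-communicating processors with at most $\frac12 n\log n$ bits each need $\Omega(n^{3/2})$ bits in total.

## 1 Introduction

Campagna, Kutzkov and Pagh [3] studied matrix multiplication in a setting where the input is broadcast to all processors and no other communication takes place. The product arrives as a stream of outer products, and each processor keeps its own share of the result. A cluster can then handle a result that fits in its combined memory but in no single machine. They expected further opportunities for processing data streams in parallel.

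This leads to a basic question about their setting. If broadcasting the input is free, are many small memories as good as one large memory? If not, how much communication or extra memory makes up the difference?

The standard tools do not settle this. A streaming lower bound treats the cluster as one machine, so it cannot exceed the space needed by one machine. Nor may we assume that the processors hold pieces of the natural state. Consider a sum of $N$ numbers modulo a large prime $p$. The group $\mathbb Z_p$ has no nontrivial factors. Nevertheless, tiny processors can keep the integer sum modulo different small primes, using $O(\log p+\log N)$ bits in all, and the answer can be recovered at the end. A lower bound must exclude every such encoding.

We answer the question in the negative and determine the worst-case price. It is enough to replace the sum $\sum_i a_ib_i^{\top}$ by the product of the matrices $I+a_ib_i^{\top}$, applied to a vector. This is so even when each $a_i$ and $b_i$ has one nonzero entry.

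The proof rests on the fact that partial knowledge does not last. Suppose that a group of processors knows something about the current vector, but cannot place it in a short list. After a random map whose description is too long for the group to store, it knows very little about the new vector. Adding one small processor then gives only partial knowledge again. Hence the group that cannot identify the vector grows by one processor in every round, until it contains all of them.

## 2 Background

**Parallel matrix multiplication.** Communication lower bounds in linear algebra go back to Hong and Kung [8]; see Ballard et al. [1]. They concern algorithms that perform a prescribed set of arithmetic operations, and they charge for moving the input. Demmel et al. [5] reduce communication in repeated multiplication by one sparse matrix through redundant work. In the setting of [3], extended to itemsets in [12], the input is free. Our bounds hold in that setting and place no restriction on the operations used. They concern matrices that change from step to step, not powers of a fixed matrix.

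**Data streams.** A linear sketch can be divided among non-communicating processors row by row. For sufficiently long streams of additive updates, linear sketches are known to be essentially as powerful as general algorithms in several settings [9, 13]. This suggests that sums are the favourable case. Other models of distributed streaming divide the input among the machines [2, 6]. Here every machine sees the whole input, and only the memory is divided.

**Decomposition of automata.** The theory of Krohn and Rhodes [11] and of Hartmanis and Stearns [7] describes when an automaton can be built from smaller ones without feedback. It concerns exact simulation on inputs of unbounded length. The example of $\mathbb Z_p$ shows that its obstructions can disappear at realistic lengths. We are not aware of earlier bounds that separate divided from undivided memory for randomized algorithms, streams of polynomial length, and processors with more than logarithmic memory.

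Related limitations are known for layered networks with linear recurrences [15, 16]. A layered network with finite precision and block-diagonal recurrences is a pipeline in the sense of Section 4. Our bounds therefore apply to it at any depth, and with nonlinear recurrences, when its blocks are small enough.

## 3 Overview of contributions

We call the largest memory of a single processor the *width*. We distinguish *forward* communication, from earlier to later processors in a fixed order, from *feedback*. Forward communication is free unless we say otherwise, which only strengthens the lower bounds. All results concern one pass. In the first three items, the stream length is at most exponential in the sequential space, with a small constant in the exponent.

- **Row operations over $\mathbb F_2$.** At width $(1-\varepsilon)n$ and total memory $n\le M\le cn^2$, the feedback $C$ satisfies $M^2(C+n)=\Omega(Nn^2)$. In particular, $n^3$ operations without feedback require total memory $\Omega(n^2)$, although one processor needs only $n$ bits (Theorem 2).
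- **Matrix chains over $\mathbb F_2$.** For a product of $N$ matrices, under the same conditions, $M(C+n)=\Omega(Nn^2)$. With memory $O(n)$, a long chain therefore costs $\Omega(n)$ bits per matrix. This is the cost of exchanging the whole vector after each multiplication (Theorem 2).
- **General streams.** An algorithm with $s$ bits that reads $L$ bits, in symbols of at most $s$ bits, can be simulated at width one with any memory $M\ge2s$ and feedback $O(Ls^2/M^2)$. For an explicit problem this is optimal even at width $s/3$, up to a constant factor and an additive $s$ (Theorems 1 and 3).
- **No communication.** For a non-explicit problem, taking $O(\log L)$ bits away from each processor forces total memory $L-O(s)$ (Theorem 4).
- **Real matrices.** Without feedback, a polynomial gap remains for products of orthogonal matrices, even if only constant accuracy is required (Theorem 5).

For $s^2\le L\le 2^{cs}$, the worst-case total memory needed at width $s/3$ is thus as follows.

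| Communication allowed | Total memory |
|---|---|
| Unrestricted | $\Theta(s)$ |
| Forward only | $\Theta(\sqrt{Ls})$ |
| None | $\Theta(L)$ |

Our upper bounds rely on free forward communication and free local computation. We do not know whether Theorem 5 is tight. We also do not know an explicit problem that attains the last row of the table.

## 4 Preliminaries

**Notation.** Logarithms are binary, $[n]=\{1,\dots,n\}$, and $H$ is the binary entropy function. The $i$th coordinate of $z$ is $z(i)$, and $e_i$ is the $i$th unit vector. We take $n$ to be sufficiently large. Constants may depend on $\varepsilon$.

**The model.** A *system* consists of processors $1,\dots,K$. Processor $j$ keeps a state of $S_j\ge1$ bits, initially zero. The *width* is $\max_jS_j$ and the *memory* is $\sum_jS_j$. An ordinary streaming algorithm is a system with one processor.

The input consists of $N$ symbols. In each step all processors see the next symbol and update their states. The update rules are arbitrary and may depend on the step number and on a shared random string. Scratch space within a step is free. After the last step a referee computes the output from all states and the random string. The system *solves* a problem if it is correct with probability at least $2/3$ on every input.

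We consider three kinds of system.

- In an *isolated* system, a processor's new state depends only on its old state and the symbol. This is the setting of [3], with a referee added.
- In a *pipeline*, the new state of processor $j$ may also depend on the old states of processors $1,\dots,j-1$.
- In a pipeline *with feedback*, a coordinator without memory sees all old states and the symbol. It may broadcast a message on which all updates in that step depend. A message of $k\ge1$ bits costs $k+\lceil\log N\rceil$, where the second term pays for its timing. Silence is free. The *feedback* $C$ is the maximum total cost of a run.

The coordinator can relay any ordinary messages between processors, together with their headers. A lower bound on $C$ is therefore also a lower bound on ordinary communication.

We will use two simple facts. First, a pipeline of width at most $B$ and memory at most $M$ may be assumed to have

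$$K\le 2M/B+1. \tag{1}$$

Indeed, merge consecutive processors as long as the merged state has at most $B$ bits. Second, once an input distribution is chosen, averaging lets us fix the random string. Our lower bound proofs therefore treat deterministic systems.

**The problems.**

- **RowOps.** A vector $z\in\mathbb F_2^n$ starts as $e_1$. A symbol $(u,v)\in[n]^2$ replaces $z$ by $(I+e_ue_v^{\top})z$ if $u\ne v$, and does nothing if $u=v$. The output is the final value of $z(1)$.
- **Chain.** The symbols are $n\times n$ matrices $Y_1,\dots,Y_N$ over $\mathbb F_2$. The output is the first coordinate of $Y_N\cdots Y_1e_1$.
- **Horner.** A pair $(z,a)\in\mathbb F_{2^n}^2$ starts as $(0,0)$. A symbol $\alpha\in\mathbb F_{2^n}$ replaces $a$ by $az+\alpha$. A special symbol $\#$ replaces $(z,a)$ by $(a,0)$. The output is the final value of $z$.

One processor solves the first two problems with $n$ bits and the third with $2n$ bits.

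## 5 Our approach

**The algorithm.** We begin with the simulation that the lower bounds will match. It uses the familiar device of storing checkpoints.

**Theorem 1.** *Consider a streaming algorithm that keeps $s\ge\log N$ bits and reads $N$ symbols of $w$ bits each. It can be simulated by a pipeline of width one and memory at most $M$ with the following feedback.*

*(a) If $M\ge2\max(s,w)$, then $C\le32Nws^2/M^2$. If moreover $M>4\sqrt{Nws}$, then $C=0$.*

*(b) If $M\ge s$, then $C\le4Ns^2/M$.*

*Proof.* For (a), the first processors form a buffer for $\ell=\lfloor M/(2w)\rfloor$ symbols. They are followed by $r=\lfloor M/(2s)\rfloor$ registers $Z_0,\dots,Z_{r-1}$ of $s$ bits each. Register $Z_0$ holds the initial state.

Cut the stream into blocks of $\ell$ symbols and keep the current block in the buffer. At the end of block $i<r$, register $Z_i$ computes the current state of the algorithm from $Z_{i-1}$, the buffer and the last symbol. At the end of block $r$, the coordinator computes the state in the same way and broadcasts it, at cost at most $2s$. It is written into $Z_0$ and the cycle restarts. The referee finishes the computation from the last register written and the buffer.

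There are $\lfloor N/(r\ell)\rfloor$ messages, and $r\ell\ge M^2/(16sw)$. This proves (a). For (b), omit the buffer and take $\ell=1$ and $r=\lfloor M/s\rfloor$. ∎

For RowOps and Chain, memory $O(n^2\log N)$ suffices without feedback. Keep one $n\times n$ matrix for each digit of a binary step counter. The matrix at digit $i$ is the product of a block of $2^i$ updates, and on a carry it is computed from the lower digits and the current symbol. The restriction $M\le cn^2$ below is therefore necessary up to a factor $O(\log N)$.

**Forgetting partial knowledge.** We need random maps that act almost independently on most $R$-tuples of inputs.

**Definition.** A random map $Y:\{0,1\}^n\to\{0,1\}^n$ is an *$(R,\gamma)$-scrambler* if there is a fixed set of *good* sequences of pairs $(z_1,z_1'),\dots,(z_r,z_r')$, containing the empty sequence, with these properties.

- **(S1)** For every good sequence of length $R$, we have $\Pr[Y(z_i)=z_i'\text{ for all }i]\le2^{-(1-\gamma)nR}$.
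- **(S2)** Fix any outcome of $Y$ and any good sequence of length less than $R$ with $z_i'=Y(z_i)$. Then appending $(z,Y(z))$ gives a good sequence for all but at most $2^{\gamma n}$ inputs $z$.

The next lemma says that a short summary of $Y$ cannot locate the image of an uncertain input. Statements of this kind are familiar from bounded-storage cryptography [14, 17]. The device of testing many inputs at once is also standard; compare [10].

**Lemma 1.** *Let $Y$ be an $(R,\gamma)$-scrambler. Let $\Lambda\subseteq\{0,1\}^n$ be a random set, depending on $Y$ in any way, that takes at most $2^{\gamma nR}$ values and always has $|\Lambda|\le2^{(1-4\gamma)n}$. Let $\nu$ be a fixed measure of total mass at most $1$ in which no point has mass above $2^{-2\gamma n}$. Then*

$$\mathbb E\,\nu(Y^{-1}(\Lambda))\le3\cdot2^{-\gamma n}.$$

*Proof.* Put $\beta=2^{-\gamma n}$. Let $X$ be the $\nu^R$-measure of the tuples $(z_1,\dots,z_R)$ in $Y^{-1}(\Lambda)^R$ for which the pairs $(z_i,Y(z_i))$ form a good sequence. For a fixed tuple, take a union bound over the value of $\Lambda$ and over the $R$ images in it. By (S1),

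$$\mathbb EX\le2^{\gamma nR}\cdot2^{(1-4\gamma)nR}\cdot2^{-(1-\gamma)nR}=\beta^{2R}.$$

Suppose that $\nu(Y^{-1}(\Lambda))\ge2\beta$, and choose the $z_i$ one at a time. By (S2), each choice must avoid a set of mass at most $2^{\gamma n}2^{-2\gamma n}=\beta$. Thus $X\ge\beta^R$. By Markov's inequality this has probability at most $\beta^R\le\beta$. The expectation is therefore at most $2\beta+\beta$. ∎

**Two scramblers.** A uniformly random polynomial of degree less than $R$ over $\mathbb F_{2^n}$ is an $(R,\gamma)$-scrambler whenever $R\le2^{\gamma n}$. The good sequences are those with distinct inputs.

The second scrambler consists of row operations. A *$d$-sweep* goes through $i=1,\dots,n$ and, for each $i$, performs $d$ operations $(i,v)$ with independent uniform $v\in[n]$.

**Lemma 2.** *Fix $0<\gamma<1$, and choose $0<\theta<1/4$ with $H(2\theta)\le\gamma/3$. If $1/\gamma\le R\le\gamma n/3$ and $d=\lceil R/\theta\rceil$, then a $d$-sweep is an $(R,\gamma)$-scrambler.*

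*Proof.* For a pair $(z,z')$, define its $i$th *hybrid* to be

$$(z'(1),\dots,z'(i-1),z(i),\dots,z(n)).$$

If $z'=Y(z)$, this is the current vector just before the sweep treats coordinate $i$. For a fixed sweep it is an invertible linear function of $z$.

Call a vector *balanced* if its Hamming weight lies between $2\theta n$ and $(1-2\theta)n$. At most $2\cdot2^{\gamma n/3}$ vectors are unbalanced. Declare a sequence good if, for every $i$, every nonempty sum of its $i$th hybrids is balanced.

A new input fails to extend a good sequence only if, for some $i$, its $i$th hybrid plus some sum of earlier $i$th hybrids is unbalanced. By invertibility this excludes at most $n\cdot2^R\cdot2\cdot2^{\gamma n/3}\le2^{\gamma n}$ inputs. This proves (S2).

For (S1), fix a good sequence of length $R$. Condition on the first $i-1$ coordinates of all $R$ images being as prescribed. The current vectors are then the $i$th hybrids. The next $d$ operations add a random element of $\mathbb F_2^R$ to their $i$th coordinates.

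The Fourier coefficient of this random element at a nonempty $J\subseteq[R]$ is $(1-2k/n)^d$. Here $k$ counts the ones outside coordinate $i$ in the sum of the hybrids indexed by $J$. Since $\theta n\le k\le(1-\theta)n$, the coefficient has absolute value at most $(1-2\theta)^d\le2^{-R}$. By Fourier inversion, each value has probability at most $2^{1-R}$. Multiplying over $i$ gives $2^{(1-R)n}\le2^{-(1-\gamma)nR}$. ∎

## 6 Analysis

**Losing one processor per round.** The following lemma is the core of the argument.

**Lemma 3.** *Let $0<\varepsilon\le1/2$, $\gamma=\varepsilon/6$, $M\ge n$ and $R\ge M/(\gamma n)$. Consider a random stream that begins with a prefix determining $z_0\in\{0,1\}^n$, followed by $T\le2^{\gamma n/8}$ rounds. The prefix and the rounds have fixed lengths and are mutually independent. Round $t$ describes an $(R,\gamma)$-scrambler $Y_t$. Put $z_t=Y_t(z_{t-1})$, and assume that no value of any $z_t$ has probability above $2^{1-n}$.*

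*Let a deterministic pipeline have width at most $(1-\varepsilon)n$, memory at most $M$, and feedback $C$ with*

$$C+n\le\frac{\gamma Tn^2}{25M}. \tag{2}$$

*Let $V$ be its joint state after round $T$. Then, for any sets $\Lambda(V)$ of size at most $2^{2\gamma n}$,*

$$\Pr[z_T\in\Lambda(V)]\le4\cdot2^{-\gamma n/4}.$$

*Proof.* By (1) we may assume that $K\le5M/n$. Let $V_{t,j}$ be the joint state of processors $1,\dots,j$ after round $t$, with $V_{t,0}$ empty. For an event $\mathcal E$ determined by the stream up to that point, put

$$h(t,j,\mathcal E)=\max_\Lambda\Pr[\mathcal E\text{ and }z_t\in\Lambda(V_{t,j})],$$

where all sets $\Lambda(\cdot)$ have size at most $2^{2\gamma n}$. Write $\eta=2^{-\gamma n/2}$. The assumption on $z_t$ gives

$$h(t,0,\mathcal E)\le2^{2\gamma n+1-n}\le\eta. \tag{3}$$

Call a round *quiet* if its feedback costs at most $\gamma n/5$, and let $\mathcal Q_t$ be the event that round $t$ is quiet. Encode each message by its step number and its bits, with a flag after each bit saying whether it is the last. This uses at most twice the cost. A quiet round thus has at most $2^{2\gamma n/5+1}\le2^{\gamma n/2}$ possible transcripts.

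We claim that

$$h(t+1,j+1,\mathcal E\cap\mathcal Q_{t+1})\le h(t,j,\mathcal E)+3\eta\qquad(j<K), \tag{4}$$

$$h(t+1,K,\mathcal E)\le h(t,K,\mathcal E)+3\eta. \tag{5}$$

For (4), take any sets $\Lambda(V_{t+1,j+1})$. Let $\Lambda^*(V_{t+1,j})$ be their union over all states of processor $j+1$. Its size is at most $2^{(1-\varepsilon+2\gamma)n}=2^{(1-4\gamma)n}$.

For each value $v$ of $V_{t,j}$, consider the measure

$$\mu_v(z)=\Pr[\mathcal E\text{ and }z_t=z\mid V_{t,j}=v].$$

Call $z$ *heavy* for $v$ if $\mu_v(z)>2^{-2\gamma n}$. There are fewer than $2^{2\gamma n}$ heavy points for each $v$. The probability that $\mathcal E$ holds and $z_t$ is heavy is therefore at most $h(t,j,\mathcal E)$. Let $\nu_v$ be the restriction of $\mu_v$ to the other points.

Fix $v$ and a quiet transcript $\pi$. Run the first $j$ processors from $v$ through round $t+1$, supplying $\pi$ as feedback. Since the system is a pipeline, the resulting state $F_{v,\pi}$ depends only on the symbols of that round. The set $\Lambda^*(F_{v,\pi})$ takes at most $2^M\le2^{\gamma nR}$ values, so Lemma 1 gives

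$$\mathbb E\,\nu_v\big(Y_{t+1}^{-1}(\Lambda^*(F_{v,\pi}))\big)\le3\cdot2^{-\gamma n}.$$

Round $t+1$ is independent of $\mathcal E$, $z_t$ and $V_{t,j}$. If it is quiet, then $V_{t+1,j}=F_{v,\pi}$ for some quiet $\pi$. Summing over $\pi$ and averaging over $v$ bounds the contribution of the non-heavy points by $3\eta$. This proves (4).

The same argument proves (5), with $\Lambda^*=\Lambda$. No transcript needs to be fixed, because the state of the whole system and the symbols determine the feedback.

Now form $\lfloor T/K\rfloor$ disjoint *epochs* of $K$ consecutive rounds. At most $5C/(\gamma n)$ rounds of a run are not quiet. By (2),

$$\frac TK\ge\frac{Tn}{5M}\ge\frac{5(C+n)}{\gamma n},$$

so every run has an epoch in which all rounds are quiet.

Fix an epoch, and let $\mathcal E$ be the event that all its rounds are quiet. Apply (3) at its start, (4) in each of its $K$ rounds, and (5) in all later rounds. We obtain $h(T,K,\mathcal E)\le4T\eta$. A union bound over the epochs gives $4T^2\eta\le4\cdot2^{-\gamma n/4}$. ∎

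**Row operations and matrix chains.**

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$, for $N\le2^{cn}$, and for $n\le M\le cn^2$. Consider a pipeline of width at most $(1-\varepsilon)n$, memory at most $M$, and feedback $C$.*

*(a) If it solves RowOps, then $M^2(C+n)\ge cNn^2$.*

*(b) If it solves Chain, then $M(C+n)\ge cNn^2$.*

*Proof.* Assume that $\varepsilon\le1/2$. Put $\gamma=\varepsilon/6$ and $R=\lceil M/(\gamma n)\rceil$. For small $c$ we have $1/\gamma\le R\le\gamma n/3$. Lemma 2 then gives a scrambler made of $nd=O(M)$ row operations.

For (a) we may assume that $N\ge2n$, since otherwise the claim is trivial. Let $T=\lfloor(N-2n)/(nd)\rfloor$. After initial padding by operations that do nothing, the stream has three parts.

1. For each $u\ge2$, perform $(u,1)$ with probability $1/2$ and otherwise do nothing. The resulting vector $z_0$ is uniform on $2^{n-1}$ values.
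2. Perform $T$ independent $d$-sweeps. They are bijections, so no value of any $z_t$ has probability above $2^{1-n}$.
3. For each $v\ge2$, choose a uniform bit $y(v)$. Perform $(1,v)$ if $y(v)=1$ and otherwise do nothing.

The correct output is $\langle y,z_T\rangle$, where $y(1)=1$. The system's output is a function of $y$ and of its state $V$ after part 2.

Suppose that (2) holds. Given $V$, remove the values of $z_T$ whose conditional probability exceeds $2^{-2\gamma n}$. By Lemma 3, their expected total mass is at most $4\cdot2^{-\gamma n/4}$. The remaining measure $\nu$ satisfies

$$\mathbb E_y\Big(\sum_z\nu(z)(-1)^{\langle y,z\rangle}\Big)^2=\sum_{x\in\mathbb F_2^{n-1}}\big(\nu(0,x)-\nu(1,x)\big)^2\le2^{-2\gamma n}.$$

The success probability is therefore at most $\frac12+2^{-\Omega(n)}$, a contradiction.

Hence (2) fails. Since also $C+n\ge n^2/M$, we get $C+n=\Omega((T+3)n^2/M)$. Finally, $T+3\ge N/(nd)=\Omega(N/M)$, which proves (a).

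For (b), assume that $N\ge3$. Present part 1, each sweep, and part 3 as one matrix each. The same argument applies with $T=N-2$. ∎

By Theorem 1, the resulting lower bound on $C+n$ is tight up to a factor $O(\log n)$ for RowOps when $M\ge2n$. For Chain it is tight up to a constant factor. The condition on the width is also nearly best possible, since one processor of width $n$ needs no communication.

**General streams.** Replacing linear maps by polynomials removes the upper limit on $M$.

**Theorem 3.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$, for $N\le2^{cn}$, and for all $M\ge n$. A pipeline of width at most $(1-\varepsilon)n$, memory at most $M$, and feedback $C$ that solves Horner satisfies*

$$M^2(C+n)\ge cNn^3.$$

*Proof.* Choose $\gamma$ and $R$ as in Theorem 2. If $N<2(R+1)$, then $N=O(M/n)$ and the claim is trivial. Otherwise $R\le N\le2^{\gamma n}$ for small $c$.

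A round consists of $R$ independent uniform field elements followed by $\#$. It applies a uniformly random polynomial of degree less than $R$ to $z$. It is thus an $(R,\gamma)$-scrambler, and it leaves $z$ uniformly distributed.

Begin with copies of $\#$ as padding, and use one round to produce $z_0$. This leaves $T=\lfloor N/(R+1)\rfloor-1=\Omega(Nn/M)$ further rounds. The output is a set of size one that contains $z_T$ with probability at least $2/3$. By Lemma 3, (2) must fail, and the claim follows. ∎

Here $s=2n$ and $w=n+1$, so the bound matches Theorem 1(a). For example, take $n$ to be a large constant times $\log N$. One processor then needs $O(\log N)$ bits. Processors a third of its size, working without feedback, need $\Theta(\sqrt N\log N)$ bits in total.

**A lower bound for isolated processors.** Theorem 1 uses forward communication. The next result shows that nothing comparable is possible without it.

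**Theorem 4.** *Let $N\ge s$. There is a streaming algorithm with $s$ bits, reading $s+N$ one-bit symbols, with the following property. Every isolated system of width at most $s-3\log N-7$ that computes its final state with probability at least $2/3$ has memory greater than $N-4$.*

*Proof.* The first $s$ bits are copied into the state. At the $i$th later step, bit $y$ applies a permutation $\pi_{i,y}$ to the state. Choose all these permutations independently and uniformly. Let $A(x)$ be the final state on input $x$.

Put $S=\lfloor s-3\log N-7\rfloor$, which we may assume is positive, and $Q=5N^22^S$. There are fewer than $2^Q$ deterministic isolated systems of width at most $S$ and memory at most $N-4$, if we do not count the referee. Indeed, there are fewer than $2^N$ choices of processor sizes, and the update tables occupy at most $2N\cdot2^{S+1}N$ bits.

Fix one such system, and let $\Phi(x)$ be its final joint state. Draw $x$ uniformly, and then draw $x'$ uniformly subject to $\Phi(x')=\Phi(x)$. Note that $x'$ is also uniform. For fixed permutations let

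$$q=\Pr[A(x)=A(x')].$$

If some referee succeeds with probability $2/3$ on a uniform input, then $q\ge4/9$ by Cauchy–Schwarz.

The expectation of $q^Q$ is the probability that $Q$ independent pairs all satisfy $A(x)=A(x')$. Reveal the pairs one at a time, together with the table entries on their paths. Given the earlier pairs, the next pair can satisfy this equation in only three ways.

1. The strings agree in their last $N$ bits. This has probability at most $\mathbb E[2^s/|\Phi^{-1}(\Phi(x))|]\le2^{N-4}2^{-N}=1/16$.
2. Before one of the last $N$ steps, $x'$ is in a state that an earlier path occupied at that time. For any fixed permutations, its state at each of these times is uniform. The probability is therefore at most $2QN2^{-s}\le10/128$.
3. Neither of these occurs, and the paths meet at the last step where the bits differ. They cannot first meet later, since from then on they use the same permutations. At that step they use different permutations, and the entry used by $x'$ is still uniform on at least $2^s-2Q$ values. The probability is at most $1/(2^s-2Q)\le1/128$.

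The sum is less than $2/9$. Hence $\mathbb Eq^Q\le(2/9)^Q$, and $\Pr[q\ge4/9]\le2^{-Q}$. By a union bound, some choice of permutations defeats all the systems. ∎

## 7 Approximate products of orthogonal matrices: a case study

Arithmetic over a finite field amplifies small uncertainties. Orthogonal maps do not, so one might hope that approximate computations with them can be divided more cheaply. We show that a polynomial gap remains. Update rules in this section are assumed to be measurable.

### 7.1 The result

Let $Y_1,\dots,Y_N$, with $N\ge2$, be independent Haar-distributed orthogonal $n\times n$ matrices, and let $z_t=Y_t\cdots Y_1e_1$. One processor can round its vector after each step to a $1/(10N)$-net of the sphere. The errors add, so it finds $z_N$ within distance $1/10$ using $O(n\log N)$ bits.

**Theorem 5.** *Let $b\ge1$ and $M\ge n$. Suppose that a pipeline without feedback has width at most $bn$ and memory at most $M$, and outputs a unit vector $\hat z$ with $\mathbb E\langle\hat z,z_N\rangle^2\ge1/2$. Then*

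$$M=\Omega\big(n\cdot\min\{\sqrt n,\ 2^{-b}N^{1/4}\}\big),$$

*with an absolute implied constant.*

Taking $N=n^4$ and $b=\frac12\log n$ gives the bound $\Omega(n^{3/2})$ stated in the abstract.

### 7.2 Vectors that can be followed

We use the following consequence of [4, Lemma 2.2]. Let $\xi$ be uniform on the unit sphere of a space of dimension at most $n$, and let $P$ project onto a fixed subspace of it of dimension at least $n/2$. Then

$$\Pr[\|P\xi\|\le\tau]\le(3\tau)^{n/2}\qquad(0<\tau<1/3). \tag{6}$$

The next lemma replaces Lemma 1. It says that vectors whose images can be located accurately lie near one subspace of small dimension.

**Lemma 4.** *Let $b\ge1$, $M\ge n$, $R=\lceil4M/n\rceil\le n/4$ and $\tau=4^{-b-1}/3$. Let $Y$ be Haar-distributed. Let $\mathcal W(Y)$ be a nonempty family of at most $2^{bn}$ subspaces, each of dimension at most $n/4$, and suppose that $\mathcal W(Y)$ takes at most $2^M$ values. Put*

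$$d_Y(u)=\min_{W\in\mathcal W(Y)}\operatorname{dist}(Yu,W).$$

*For every $\rho>0$ and every fixed, finitely supported measure $\nu$ of mass at most $1$ on unit vectors, there is a subspace $U$ of dimension at most $R$ with*

$$\nu\{u:\operatorname{dist}(u,U)>\rho\}\le2\,\mathbb E\,\nu\{u:d_Y(u)>\tau\rho\}+2^{-n/2}.$$

*Proof.* Suppose that no such $U$ exists. Say that $u$ is *followed* if $d_Y(u)\le\tau\rho$. Call $(u_1,\dots,u_R)$ *spread* if each $u_i$ has distance more than $\rho$ from the span of its predecessors. Let $X$ be the $\nu^R$-measure of the spread tuples of followed vectors.

With probability at least $1/2$, the mass of the vectors that are not followed is at most twice its expectation. In that case every subspace of dimension at most $R$ is farther than $\rho$ from followed vectors of mass at least $2^{-n/2}$. Choosing the $u_i$ one at a time gives $\mathbb EX\ge\frac12\,2^{-nR/2}$.

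Now fix a spread tuple and a subspace $W$ of dimension at most $n/4$. Condition on $Yu_1,\dots,Yu_{i-1}$, and let $G$ be the orthogonal complement of their span. The component of $Yu_i$ in $G$ has length more than $\rho$ and a uniformly random direction. Moreover, $\dim(G\cap W^\perp)\ge n/2$. By (6), the conditional probability that $\operatorname{dist}(Yu_i,W)\le\tau\rho$ is at most $(3\tau)^{n/2}=2^{-(b+1)n}$.

For a fixed family of at most $2^{bn}$ subspaces, the corresponding probability is at most $2^{-n}$ for each $i$. A union bound over the possible families gives $\mathbb EX\le2^{M-nR}$. The two estimates imply $nR/2\le M+1$, contradicting $nR\ge4M$. ∎

### 7.3 Proof of Theorem 5

Put $m=M/n$. We may assume that $m^2\le n/1200$, since otherwise the theorem holds. By (1), assume that $K\le3m$. Take $R\le5m$ and $\tau$ as in Lemma 4, and set

$$\lambda=\frac1{150m^2}\ge\frac8n,\qquad\rho^2=\frac1{30m}.$$

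**A step with little loss.** Let $V_{t,j}$ be the joint state of the first $j$ processors after step $t$, and put

$$\Sigma_{t,j}=\mathbb E[z_tz_t^{\top}\mid V_{t,j}].$$

This matrix is positive semidefinite and has trace one. The state $V_{t+1,j}$ is a function of $V_{t,j}$ and of $Y_{t+1}$, which is independent of the past. Therefore

$$\Sigma_{t+1,j}=\mathbb E[Y_{t+1}\Sigma_{t,j}Y_{t+1}^{\top}\mid V_{t+1,j}]. \tag{7}$$

It follows that

$$\Delta_{t,j}:=\mathbb E\|Y_{t+1}\Sigma_{t,j}Y_{t+1}^{\top}-\Sigma_{t+1,j}\|_F^2=\mathbb E\|\Sigma_{t,j}\|_F^2-\mathbb E\|\Sigma_{t+1,j}\|_F^2.$$

For each $j$ these quantities sum over $t$ to at most $1$. We can thus fix $1\le t<N$ with

$$\sum_{j=1}^K\Delta_{t,j}\le\frac{3m}{N-1}. \tag{8}$$

**A measure of knowledge.** Define

$$f(\Sigma)=\operatorname{tr}(\Sigma-\lambda I)_+=\max_P\operatorname{tr}\big(P(\Sigma-\lambda I)\big),$$

where $P$ ranges over orthogonal projections. Put $\psi_j=\mathbb Ef(\Sigma_{t,j})$. Since $\Sigma_{t,0}=I/n$, we have $\psi_0=0$. The function $f$ is convex and invariant under orthogonal conjugation. Using (7), Jensen's inequality and then $P=\hat z\hat z^{\top}$, we get

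$$\psi_K\ge\mathbb Ef(\Sigma_{N,K})\ge\tfrac12-\lambda. \tag{9}$$

**Adding one processor.** Fix $j\ge1$ and a value $v$ of $V_{t,j-1}$, and write $Y=Y_{t+1}$. For each state $\sigma$ of processor $j$ at time $t$, take an orthonormal eigenbasis of the corresponding $\Sigma_{t,j}$. Give each eigenvector $u$ with eigenvalue $\lambda_u>\lambda$ the mass $\Pr[\sigma\mid v](\lambda_u-\lambda)$. Together these masses define a measure $\nu_v$ of total mass $\mathbb E[f(\Sigma_{t,j})\mid v]\le1$.

Let $W$ be the span of the eigenvectors of $\Sigma_{t+1,j}$ with eigenvalue above $\lambda/2$. Its dimension is at most $2/\lambda\le n/4$. Put $D=Y\Sigma_{t,j}Y^{\top}-\Sigma_{t+1,j}$. For an eigenvector $u$ of $\Sigma_{t,j}$ with $\lambda_u>\lambda$, we have $DYu=(\lambda_uI-\Sigma_{t+1,j})Yu$. Projecting onto $W^\perp$ gives

$$\|DYu\|\ge(\lambda_u-\lambda/2)\operatorname{dist}(Yu,W).$$

Summing over these eigenvectors yields

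$$\sum_u(\lambda_u-\lambda)\operatorname{dist}(Yu,W)^2\le\frac2\lambda\|D\|_F^2.$$

Given $v$, the matrix $Y$ determines $V_{t+1,j-1}$. Let $\mathcal W(Y)$ consist of the subspaces $W$ obtained by combining this value with all possible new states of processor $j$. This family satisfies the assumptions of Lemma 4. It contains the actual $W$, so

$$\mathbb E_v\,\mathbb E_Y\int d_Y(u)^2\,d\nu_v\le\frac{2\Delta_{t,j}}\lambda.$$

Let $U_v$ be the subspace that Lemma 4 gives for $\nu_v$, and let $P_v$ project onto it. The lemma and Markov's inequality imply

$$\mathbb E_v\int\operatorname{dist}(u,U_v)^2\,d\nu_v\le\rho^2+\frac{4\Delta_{t,j}}{\lambda\tau^2\rho^2}+2^{-n/2}.$$

For the components inside $U_v$, we use $(\Sigma_{t,j}-\lambda I)_+\preceq\Sigma_{t,j}$ and $\mathbb E[\Sigma_{t,j}\mid v]=\Sigma_{t,j-1}$ to obtain

$$\int\|P_vu\|^2\,d\nu_v\le\operatorname{tr}(P_v\Sigma_{t,j-1})\le f(\Sigma_{t,j-1})+R\lambda.$$

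Each $u$ is a unit vector, so the last two integrals add up to the mass of $\nu_v$. Averaging over $v$ gives

$$\psi_j\le\psi_{j-1}+R\lambda+\rho^2+2^{-n/2}+\frac{4\Delta_{t,j}}{\lambda\tau^2\rho^2}.$$

**Conclusion.** Sum over $j$ and use (8) and (9). Since $KR\lambda\le1/10$ and $K\rho^2\le1/10$, we find

$$\frac12-\frac1{150}\le\frac15+3m\,2^{-n/2}+\frac{54000\,m^4}{\tau^2(N-1)}.$$

For large $n$ the last term must be at least $1/4$. Thus $m^4=\Omega(\tau^2N)$, which is $m=\Omega(2^{-b}N^{1/4})$. ∎
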